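\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Global Identifiability for Consensus Networks on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear consensus network on a known undirected tree, with unknown
positive edge weights and a single input at the root. Nabavi, Chakrabortty and
Khargonekar showed that the transfer function determines the weights if sensors
are placed at the root and at all but one child of every node that has children.
We give a short proof of their theorem. The measurements determine the flow from
the root into each branch, and dividing by that flow produces the same
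identification problem on the branch. The proof is a single induction and needs
no auxiliary lemma. It is constructive, and it applies to all nonzero real
weights.
\end{abstract}

\section{Introduction}

Before the parameters of a networked dynamic system are estimated, one should
know that the available measurements determine them. This depends on where the
sensors are, even in very small networks. Take a consensus network on a path of
three nodes with edge weights $a$ and $b$, driven and measured at the middle
node. Its transfer function is
\begin{equation}
\frac{(s+a)(s+b)}{s\,\bigl(s^2+2(a+b)s+3ab\bigr)},
\end{equation}
so no experiment at that node can detect an exchange of $a$ and $b$.

For trees with one input, Nabavi, Chakrabortty and Khargonekar \cite{nck} gave a
sensor placement that excludes every such ambiguity. Root the tree at the input
node, measure the root, and leave only one node unmeasured in each set of
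siblings. Their main theorem states that the transfer function then determines
all the positive edge weights. They prove it by following the powers of the
Laplacian through the successive generations of the tree. A related journal
article is \cite{nc}. We have not seen its text, and our comparisons are with
\cite{nck}, which contains the only earlier proof of the full statement that we
have seen.

Several neighboring results use zero forcing sets. Burgarth and Maruyama
\cite{bm} recover the couplings of a spin network from spectral data on such a
set, applying additional fields when the spectrum is degenerate. Burgarth
\cite{burgarth} identifies a combinatorially symmetric Markov chain from the
transition probabilities between all pairs of states in such a set. Van Waarde,
Tesi and Camlibel \cite{wtc} prove identifiability of undirected networks with
positive weights when the nodes that are both excited and measured form a zero
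forcing set. With one input, their condition holds only for a path driven at an
end. Moradifam and Waite \cite{mw} use a single experiment, but recover wave
speeds at the nodes with the Laplacian known. None of these statements contains
the theorem of \cite{nck}.

In this paper we prove that theorem by cutting the tree at its root. Each branch
is a consensus network in its own right, whose input is the flow through the
edge joining it to the root. The measurements determine this flow, and hence the
transfer function of the branch. All computation therefore takes place at a
root, where the weights can be read from one column of the Laplacian.

Passing to the response of a smaller system is a classical idea. On a path
driven at an end, our recursion is the continued fraction of Stieltjes
\cite{stieltjes}, used by Cauer for ladder networks \cite{cauer}; compare the
$m$-function treatment of Jacobi matrices by Gesztesy and Simon \cite{gs}. For
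quantum trees, related tools are the leaf peeling of Avdonin and Kurasov
\cite{ak} and the branched continued fractions used by Pivovarchik \cite{piv}.
Our contribution is the observation that the sensor placement of \cite{nck}
supplies the data for such a reduction and is inherited by every branch. The
proof uses no result from any of these papers.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the
problem. Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:example} works through an example, and Section~\ref{sec:con}
concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal T$ be a tree with node set $\mathcal V=\{1,\dots,n\}$, rooted at
node $1$. We write $v\sim z$ for adjacent nodes. The \emph{children} of $v$ are
its neighbors that lie farther from the root. For a child $c$ of the root, the
\emph{branch} $\mathcal T_c$ is the subtree formed by $c$ and its descendants,
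rooted at $c$. Its node set is $\mathcal V_c$.

Each edge carries a nonzero real weight $w_{v,z}=w_{z,v}$, and $W$ is the vector
of these weights. This includes the positive weights considered in \cite{nck}.
The \emph{weighted Laplacian} $L$ is defined by
\begin{equation}
(Lx)_v=\sum_{z\sim v}w_{v,z}\,(x_v-x_z).
\label{eq:lap}
\end{equation}
We write $L_c$ for the Laplacian of the weighted tree $\mathcal T_c$, to which
the edge $1c$ does not contribute. The indicator vector of node $v$ is
$\mathbf e_v$.

\section{Problem Formulation}
\label{sec:problem}

Given a sensor set $\mathcal S\subseteq\mathcal V$, consider the consensus model
\begin{equation}
\dot x=-Lx+\mathbf e_1u,\qquad y=(x_v)_{v\in\mathcal S},\qquad x(0)=0 .
\label{eq:model}
\end{equation}
The tree and $\mathcal S$ are given, while $W$ is unknown. The transfer function
from $u$ to the full state is the vector of rational functions
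\begin{equation}
X(s)=(sI+L)^{-1}\mathbf e_1,
\label{eq:X}
\end{equation}
and the transfer function from $u$ to $y$ is $H(W)=(X_v)_{v\in\mathcal S}$.

\begin{definition}
A quantity depending on $W$ is \emph{identifiable} if it takes the same value at
$W$ and $W'$ whenever $H(W)=H(W')$.
\end{definition}

The functions $X_v$ with $v\in\mathcal S$ are identifiable, and so is anything
computed from identifiable quantities. The problem is to show that $W$ itself is
identifiable. This is global identifiability in the sense of \cite{gg,nck}.

\section{Identifiability of the Edge Weights}
\label{sec:main}

\subsection{Main Result}

Algorithm~\ref{alg} restates the placement rule of \cite{nck}.

\begin{algorithm}[ht]
\caption{Sensor placement on a rooted tree \cite{nck}}
\label{alg}
\begin{algorithmic}[1]
\State Put the root in $\mathcal S$.
\For{each node that has children}
\State Omit any one child and put the others in $\mathcal S$.
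\EndFor
\end{algorithmic}
\end{algorithm}

Call a sensor set \emph{admissible} if it contains the root and omits at most
one child of each node. Every output of Algorithm~\ref{alg} is admissible.

\begin{theorem}
\label{thm}
Consider the model \eqref{eq:model} on a tree $\mathcal T$ rooted at the input
node, with an admissible sensor set $\mathcal S$. Then $W\mapsto H(W)$ is
one-to-one on the set of all weight vectors with nonzero real entries, and in
particular on the positive ones.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=1$ there are no weights, so let $n\ge2$. Below,
$c$ ranges over the children of the root.

\smallskip
\noindent\textbf{Step 1: The weights at the root.}
As $s\to\infty$,
\begin{equation}
X=s^{-1}\mathbf e_1-s^{-2}L\mathbf e_1+O(s^{-3}).
\label{eq:exp}
\end{equation}
The coefficient of $s^{-2}$ is $w_{1,c}$ in $X_c$, and it is $-\sum_c w_{1,c}$
in $X_1$. The sensors thus give the sum of the weights $w_{1,c}$ and all but at
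most one of its terms. Hence every $w_{1,c}$ is identifiable.

\smallskip
\noindent\textbf{Step 2: The responses of the children.}
The first row of $(sI+L)X=\mathbf e_1$ is
\begin{equation}
sX_1+\sum_c w_{1,c}\,(X_1-X_c)=1 .
\label{eq:root}
\end{equation}
At most one $X_c$ is unmeasured, and its coefficient is nonzero. Solving for it
shows that every $X_c$ is identifiable.

\smallskip
\noindent\textbf{Step 3: Passing to a branch.}
Fix $c$. The only edge leaving $\mathcal T_c$ is $1c$. In the rows of
$(sI+L)X=\mathbf e_1$ indexed by $\mathcal V_c$, move the term of this edge to
the right-hand side:
\begin{equation}
(sI+L_c)\,X|_{\mathcal V_c}=F_c\,\mathbf e_c,\qquad
F_c:=w_{1,c}\,(X_1-X_c).
\label{eq:branch}
\end{equation}
The scalar function $F_c$ is identifiable by Steps 1 and 2. It is not
identically zero, because $sF_c\to w_{1,c}$ by \eqref{eq:exp}. Therefore
\begin{equation}
(sI+L_c)^{-1}\mathbf e_c=X|_{\mathcal V_c}\big/F_c .
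\label{eq:quot}
\end{equation}
The left-hand side is the vector \eqref{eq:X} for the tree $\mathcal T_c$ driven
at its root $c$. The right-hand side is identifiable at the nodes of
$\{c\}\cup(\mathcal S\cap\mathcal V_c)$, which form an admissible set for
$\mathcal T_c$. By the induction hypothesis, the weights of $\mathcal T_c$ are
identifiable. Every edge either meets the root or lies in a branch, so $W$ is
identifiable.
\end{proof}

\begin{remark}
The division in \eqref{eq:quot} is a division of rational functions, so isolated
zeros of $F_c$ do not matter. The argument needs no controllability, simple
spectrum or genericity of $W$.
\end{remark}

\subsection{Number of Sensors}

The sensor count of \cite[Proposition 1]{nck} also has a direct proof.

\begin{prop}
For $n\ge2$, Algorithm~\ref{alg} places $\ell$ sensors, where $\ell$ is the
number of leaves other than the root.
\end{prop}

\begin{proof}
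Exactly $n-\ell$ nodes have children. The algorithm omits one child of each of
them and measures all the other nodes.
\end{proof}

\subsection{Relation to the Original Proof}

The proof in \cite{nck} has three parts. First, an induction on $k$ shows that
the first nonzero term of the sequence $[(-L)^k]_{v,1}$ is the product of the
weights on the path from the root to $v$. Second, a lemma recovers this sequence
at an unmeasured node, which is then called \emph{available}. Third, a strong
induction over the generations carries both the weights and the availability of
the nodes. It treats the first generation separately, and in later generations
it derives different formulas for the edges to measured and unmeasured children.

Steps 1 and 2 above are the first-generation step of \cite{nck}, written for
transfer functions. Step 3 replaces everything else. Path products are needed in
\cite{nck} because a response at depth $k$ begins at order $s^{-k-1}$, with a
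coefficient that involves all the edges above it. After division by $F_c$, the
response at the new root begins with $1/s$ again. Thus the two terms in
\eqref{eq:exp} suffice at every depth, and neither path products nor higher
powers of $L$ have to be computed.

\section{Example}
\label{sec:example}

The proof is also a reconstruction procedure for exact data. Take the tree with
edges $12$, $13$ and $34$, and let $\mathcal S=\{1,2\}$. Suppose that the
measured transfer functions are
\begin{equation*}
X_1=\frac{s^3+9s^2+14s+6}{D},\qquad X_2=\frac{s^2+8s+6}{D},
\end{equation*}
where $D=s^4+12s^3+36s^2+24s$. The coefficients of $s^{-2}$ in $X_1$ and $X_2$
are $-3$ and $1$, so Step 1 gives $w_{1,2}=1$ and $w_{1,3}=2$. Equation
\eqref{eq:root} reads $(s+3)X_1-X_2-2X_3=1$, whence
\begin{equation*}
X_3=\frac{2(s+1)(s+3)}{D},\qquad F_3=\frac{2s(s+1)(s+6)}{D}.
\end{equation*}
The branch $\mathcal T_3$ contains no sensor, but \eqref{eq:quot} gives the
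response at its root:
\begin{equation*}
\frac{X_3}{F_3}=\frac{s+3}{s(s+6)}=\frac1s-\frac{3}{s^2}+O(s^{-3}).
\end{equation*}
Step 1, applied to this branch, yields $w_{3,4}=3$.

\section{Conclusions}
\label{sec:con}

On a known tree with nonzero edge weights and one input at the root, an
admissible sensor set determines the weights at the root and the flow into every
branch. Dividing by these flows reproduces the problem on smaller trees. This
proves the theorem of Nabavi, Chakrabortty and Khargonekar by one induction. The
reduction uses the fact that a single edge joins each branch to the rest of the
network, and we make no claim about graphs with cycles.

\end{document}
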